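\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=1.1in]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\numberwithin{equation}{section}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title[A Quadratic Lower Bound for Stochastic Convex Feasibility]{A Quadratic Lower Bound for \\ Stochastic Convex Feasibility at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the stochastic convex feasibility problem of Renegar and Zhou, convex constraints having a common solution are sampled at random, and a point is sought which satisfies all but a proportion $\Gamma$ of them to within $\epsilon$. For $1$-Lipschitz constraints with a solution in the unit ball, their method reaches such a point after $O(1/(\Gamma\epsilon^2))$ constraint evaluations on average. We ask how far this can be improved in dimension $n$, where $O(n/\Gamma)$ samples are known to suffice at every accuracy. For large $n$, $\Gamma\le 1/n$ and $\log_2(1/\epsilon)\ge n^{\log_2 n}$, we prove that every randomized algorithm needs at least a constant multiple of $n^2/\Gamma$ evaluations. This holds even if samples may be reused and each evaluation supplies an exact projection. If only $\log_2(1/\epsilon)\ge n^2\log_2^2 n$, the bound holds with the loss of a factor $\log n$. A variant of Clarkson's algorithm uses $O(n^2/\Gamma+n^5\log^2(1/\epsilon))$ evaluations, so the first bound is tight for sufficiently small $\Gamma$.
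\end{abstract}

\maketitle

\section{{\bf Introduction}}

Let $f_\omega$ ($\omega\in\Omega$) be convex functions on $\mathbb R^n$, indexed by a probability space $(\Omega,\mathcal F,P)$, and suppose the inequalities $f_\omega(x)\le0$ have a common solution. Renegar and Zhou \cite{RZ} proposed judging an algorithm by the effort it takes to find $x$ with
\begin{equation}\label{goal}
P\{\omega \mid f_\omega(x)>\epsilon\}\le\Gamma .
\end{equation}
Scale the problem so that the functions are $1$-Lipschitz and a common solution lies within distance $1$ of the starting point. For minibatches of size at most $1/\Gamma$, their Polyak feasibility method then reaches such a point after $O(1/(\Gamma\epsilon^2))$ evaluations of individual constraints, in expectation. The factor $1/\Gamma$ is the cost of coming across one violated constraint. Our subject is the other factor.

In fixed dimension there are two established ways to reduce it. One is to replace subgradient steps by cutting planes \cite{KDV,CD}, which with centers of gravity turns $1/\epsilon^2$ into $n\log(1/\epsilon)$. The other is the scenario approach \cite{CC,CG}, which draws $O(n/\Gamma)$ constraints and solves the sampled system. This number of samples does not depend on $\epsilon$, but each sample must be consulted repeatedly. Clarkson's algorithm \cite{Cl} makes about $n$ passes through the list, for a leading term of $n^2/\Gamma$.

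These passes look wasteful. They serve to satisfy every sampled constraint, whereas a point satisfying (\ref{goal}) may violate on the order of $n$ of them. One might hope to use this freedom to bring the number of evaluations down to the number of samples. We show that at high accuracy it saves only a constant factor. For large $n$, for $\log_2(1/\epsilon)\ge n^{\log_2n}$, and for $\Gamma\le 1/(n^3\log_2^2(1/\epsilon))$, the number of evaluations necessary and sufficient is of order $n^2/\Gamma$. With $n^2\log_2^2n$ bits of accuracy the same is true up to a factor $\log n$. For lower accuracies we obtain weaker bounds, which we do not claim are tight.

The usual source of lower bounds is a chain of constraints, each of which goes unnoticed until its predecessor has been found. Here that idea stalls at $n/\Gamma$. A link can be ignored unless its probability exceeds $\Gamma$, in which case about $1/\Gamma$ evaluations find it, and Radon's theorem leaves room for only about $n$ links. We replace each link by a group of order $n$ rare constraints, a fixed proportion of which must be found before the next group becomes noticeable. Such a group would seem to require order $n$ dimensions of its own. The main work is to superimpose order $n$ groups in the same $n$ dimensions, so that errors made in different groups cannot mask one another.

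Section \ref{reuse} sets out the model and the upper bound, \S\ref{growth} constructs the hard systems, and \S\ref{conceal} proves the lower bound. Earlier work is discussed further in the remarks accompanying each theorem.

\section{{\bf Reuse}}\label{reuse}

Logarithms are to base $2$, norms are Euclidean, and implied constants are absolute. We take $0<\epsilon\le\frac12$ and $0<\Gamma<1$.

An \emph{instance} consists of a probability space, convex $1$-Lipschitz functions $f_\omega:\mathbb R^n\to\mathbb R$, and subgradient selections $g_\omega(x)\in\partial f_\omega(x)$, all measurable. Some $z$ with $\|z\|\le1$ is required to satisfy $f_\omega(z)\le0$ for every $\omega$.

Independent samples $\omega_1,\omega_2,\ldots$ are drawn from $P$, and an algorithm learns about them only through evaluations. In an \emph{evaluation}, it names any index $i$ and any point $x$, and receives $f_{\omega_i}(x)$ and $g_{\omega_i}(x)$. An index can be named repeatedly, and all other computation is free. Let $\cN(n,\epsilon,\Gamma)$ be the least $k$ for which some randomized algorithm, making at most $k$ evaluations, returns a point satisfying (\ref{goal}) with probability at least $3/4$ on every instance.

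For a finite list $S$ of samples, let $x(S)$ be the point of least norm in
\[ \{x \mid f_\omega(x)\le\epsilon/2 \textrm{ for all }\omega\in S\} . \]
Thus $\|x(S)\|\le1$. Put $\eta=\epsilon^3/324$. Proposition \ref{prop.a} below provides a positive integer $\kappa=O(n\log(1/\epsilon))$ such that $\kappa$ evaluations of each entry of $S$ suffice to locate $x(S)$ within distance $\eta$.

By Radon's theorem, any $n+2$ points of $\mathbb R^n$ can be split into two groups whose convex hulls have a common point, called a \emph{Radon point}. A convex set containing all but at most one of the $n+2$ points contains one of the groups, and hence contains the Radon point.

\medskip
\noindent $\mathtt{RadonFM}$ (Radon Feasibility Method)
\begin{enumerate}
\item[0)] Input: $\epsilon$, and a list $S$ of $m$ samples. \\
Initialization: $V$ is the empty list, $r=\lfloor m/\kappa\rfloor$, $k=1$.
\item[1)] Form $S_k$ from $V$ and $r$ independent uniform draws from $S$.
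\item[2)] Compute $y_k$ with $\|y_k-x(S_k)\|\le\eta$.
\item[3)] Evaluate every entry of $S$ at $y_k$. Append to $V$ those with $f_\omega(y_k)>\epsilon/2+\eta$.
\item[4)] If $k=n+2$, output a Radon point of $y_1,\ldots,y_{n+2}$. Otherwise increase $k$ by $1$ and go to Step 1.
\end{enumerate}

\begin{thm}\label{thm.a}
The output $y$ of $\mathtt{RadonFM}$ satisfies $\|y-x(S)\|\le\epsilon/2$, and hence $f_\omega(y)\le\epsilon$ for all $\omega\in S$. The expected number of evaluations is $O(nm+n^5\log^2(1/\epsilon))$. Moreover,
\begin{equation}\label{upper}
\cN(n,\epsilon,\Gamma)=O\big(n^2/\Gamma+n^5\log^2(1/\epsilon)\big).
\end{equation}
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item The theorem is included as the benchmark for the lower bound, and its ideas are classical. The algorithm is a variant of Clarkson's \cite{Cl}, with the Radon point absorbing the inexactness of Step 2. Proposition \ref{prop.a}(a) is the sampling lemma of \cite{Cl,GW}, which also underlies the scenario bound of Calafiore and Campi \cite{CC}.

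\item Unlike the method of \cite{RZ}, this one must know $\epsilon$ and the scaling of the problem, and its arithmetic is expensive. In high dimension, the dimension-free methods descending from Polyak \cite{Po}, such as those in \cite{NN,RZ,CN}, remain the natural choice.

\item If the functions $f_\omega$ are affine, one evaluation reveals a constraint entirely, and $O(n/\Gamma)$ evaluations suffice. The hard instances must therefore be nonlinear.
\end{enumerate}

\begin{prop}\label{prop.a}
Let $S$ be a finite list of samples.
\begin{enumerate}
\item[(a)] Let $S'$ consist of $S$ and $r$ independent draws from some distribution on $\Omega$. A further independent draw $\omega$ satisfies $f_\omega(x(S'))>\epsilon/2$ with probability at most $n/(r+1)$.
\item[(b)] Let $0<\gamma\le\epsilon/2$. If $\|y\|\le\|x(S)\|+\gamma$ and $f_\omega(y)\le\epsilon/2+\gamma$ for all $\omega\in S$, then $\|y-x(S)\|\le9\sqrt{\gamma/\epsilon}$.
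\item[(c)] A point within distance $\eta$ of $x(S)$ can be found with $O(n\log(1/\epsilon))$ evaluations of each entry of $S$.
\end{enumerate}
\end{prop}

\noindent{\bf Proof:} (a) Call an entry of a list \emph{essential} if deleting it changes the point of least norm. By uniqueness, the deletion then strictly lowers the norm. Suppose a list $L$ had $n+1$ essential entries, and take a Radon point of $x(L)$ and the $n+1$ points obtained by the deletions. It would satisfy $f_\omega\le\epsilon/2$ throughout $L$ and have norm less than $\|x(L)\|$, which is impossible. So at most $n$ entries are essential. The event in (a) makes the last of the $r+1$ draws essential in the enlarged list, and the claim follows by symmetry among the draws.

(b) Let $\theta=2\gamma/\epsilon\le1$ and $y'=(1-\theta)y+\theta z$. For $\omega\in S$ we have $f_\omega(y')\le(1-\theta)(1+\theta)\epsilon/2\le\epsilon/2$. Also $\|y'-y\|\le3\theta$ and $\|y'\|\le\|x(S)\|+2\theta$. Since $x(S)$ is the projection of the origin onto a convex set containing $y'$,
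\[ \|y'-x(S)\|^2\le\|y'\|^2-\|x(S)\|^2\le8\theta . \]
Hence $\|y-x(S)\|\le3\theta+\sqrt{8\theta}\le9\sqrt{\gamma/\epsilon}$.

(c) On the unit ball let
\[ v(y)=\max\{0,\ \max_{\omega\in S}f_\omega(y)-\epsilon/2\},\qquad F(y)=\|y\|+4v(y)/\epsilon , \]
so that $0\le F\le9/\epsilon$. Moving $y$ toward $z$ by the fraction $v(y)/(v(y)+\epsilon/2)$ makes $v$ vanish. Therefore $\|x(S)\|\le\|y\|+2v(y)/\epsilon$, and so $F(y)\ge\|x(S)\|+v(y)$. It follows that $\min F=\|x(S)\|$, and that any point with $F(y)\le\min F+\gamma$ meets the hypotheses of (b).

With $k$ values and subgradients of $F$, the center of gravity method finds a point with $F(y)-\min F\le(18/\epsilon)(1-1/e)^{k/n}$; see \cite[Theorem 2.1]{Bu}. Each value and subgradient costs one evaluation of each entry of $S$. Take $\gamma=\epsilon\eta^2/81$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm.a}:} Once an entry belongs to $V$, it satisfies $f_\omega(y_k)\le\epsilon/2+\eta$ in all later rounds. Each entry of $S$ thus fails this inequality for at most one $k$, and so satisfies it at the Radon point $y$. Moreover $\|y_k\|\le\|x(S)\|+\eta$ for all $k$, and the same holds for $y$. Proposition \ref{prop.a}(b) gives $\|y-x(S)\|\le\epsilon/2$.

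Apply Proposition \ref{prop.a}(a) to the list $V$ and the uniform distribution on $S$. It shows that in expectation a round appends at most $mn/(r+1)\le n\kappa$ entries. A round costs at most $\kappa(r+|V|)+m\le2m+\kappa|V|$ evaluations, so the expected total is $O(nm+n^3\kappa^2)$.

Finally, let $S$ consist of $m=\lceil8n/\Gamma\rceil$ samples from $P$. If $f_\omega(y)>\epsilon$ then $f_\omega(x(S))>\epsilon/2$, and the set of such $\omega$ has expected measure at most $\Gamma/8$. Thus $y$ fails (\ref{goal}) with probability at most $1/8$. Aborting at eight times the bound on the expected cost adds at most $1/8$, which proves (\ref{upper}). \hfill$\Box$

\section{{\bf Growth}}\label{growth}

We now construct systems of polytopes whose only common point encodes $D$ secrets. This section shows that a point which does not encode the secrets misses many of the polytopes. The next shows that the secrets must be learned slowly, one after another.

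Let $D=2^A$ be a power of two with $2\le D\le n/2^{18}$. Let $q$ be the largest power of two with $2^{11}q\le n$. Then
\begin{equation}\label{sizes}
128\le64D\le q,\qquad n+1\le2^{12}q .
\end{equation}
There are two versions of the construction, given by $t=1$ and $t=A+1$.

A \emph{secret} is a polynomial over the field $\mathbb F_q$ in variables $Z_0,\ldots,Z_{t-1}$, of degree less than $q/2$ in each variable. For each \emph{level} $a=0,\ldots,A$, partition $\mathbb F_q$ into
\[ r_a=2^aq/D \]
\emph{blocks} of equal size. Note that $r_0\ge64$ and $r_A=q$. The \emph{variable of level} $a$ is $Z_0$ if $t=1$, and is $Z_a$ if $t=A+1$.

For a block $\rho$, the \emph{share} of a secret $s$ is the list of polynomials obtained by substituting each element of $\rho$ for the variable of its level. A block has at most $D$ elements, so there are at most
\[ Q=q^{D(q/2)^{t-1}} \]
possible shares. Encode them injectively as numbers $c_\rho(s)\in\{0,\frac1Q,\ldots,\frac{Q-1}Q\}$. Shares have two properties.
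\begin{enumerate}
\item[(S1)] \emph{On every level, distinct secrets have different shares for at least half of the blocks.} Indeed their difference, as a polynomial in the variable of that level, has fewer than $q/2$ roots.
\item[(S2)] \emph{Suppose a collection of blocks involves at most $q/4$ substitutions for each variable. Then any secret agrees with at least $q^{q/4}$ secrets on all of these blocks.} Indeed, form the product of the factors $Z_b-\xi$ over the substitutions $Z_b=\xi$. We may multiply it by any polynomial in $Z_0$ of degree less than $q/4$ and add the result to the secret.
\end{enumerate}

A \emph{key} is a sequence $\sigma=(s_1,\ldots,s_D)$ of secrets. A \emph{pair} $(j,\rho)$ consists of a \emph{stage} $j\in\{1,\ldots,D\}$ and a block $\rho$. The number of pairs is less than $W:=2qD$. Put $B=16W^2Q^2$, and for $\rho$ of level $a$ define the weight
\[ \lambda_{j,\rho}=B^{-((j-1)(A+1)+a+1)} . \]
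The weight thus falls by the factor $B$ from each level to the next, and also from the last level of a stage to the first level of the following stage.

Group $2^{11}q$ of the coordinates of $\mathbb R^n$ into $1024q$ \emph{cells}, cell $b$ having coordinate vectors $e'_b$ and $e''_b$. Given a map $h$ from pairs to cells, define
\[ \Phi(\sigma)=\sum_{(j,\rho)}\lambda_{j,\rho}\Big(c_\rho(s_j)\,e'_{h(j,\rho)}+c_\rho(s_j)^2\,e''_{h(j,\rho)}\Big) . \]
We have $\|\Phi(\sigma)\|\le\sqrt2\,W/B\le\frac12$. For a probability distribution $\pi$ on keys, write $\Phi(\pi)$ for the mean of $\Phi(\sigma)$. Let $Y$ be the convex hull of all the points $\Phi(\sigma)$.

Finally, fix a key $\sigma^*=(s_1^*,\ldots,s_D^*)$. The pair $(j,\rho)$ \emph{rejects} $\sigma$ if
\[ s_i=s_i^* \textrm{ for all } i<j,\quad\textrm{and}\quad c_\rho(s_j)\ne c_\rho(s_j^*) . \]
Our polytopes are
\begin{equation}\label{polytopes}
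X_{j,\rho}=\mathrm{conv}\{\Phi(\sigma)\mid (j,\rho)\textrm{ does not reject }\sigma\}\subseteq Y .
\end{equation}
All of them contain $z:=\Phi(\sigma^*)$. Let $\mu=B^{-D(A+1)-2}$.

\begin{thm}\label{thm.b}
The map $h$ can be chosen so that the following holds for every key $\sigma^*$. If $x=\Phi(\pi)$ and $\beta:=\pi\{\sigma\ne\sigma^*\}$ is positive, then at least $5q/24$ pairs satisfy
\[ \dist(x,X_{j,\rho})>\mu\beta . \]
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item The count $5q/24$ does not depend on how the errors of $\pi$ are spread among the stages. This is the purpose of the levels. Roughly, an error in a single stage is detected by the $q$ blocks of its last level. Errors of comparable weighted size in $d$ stages can mask one another there, but each is then detected on a level having about $q/d$ blocks.

\item The theorem is an error bound of the kind introduced in \cite[\S3]{RZ}. Let $x\in\mathbb R^n$ have projection $x'=\Phi(\pi)$ onto $Y$. Since projection is nonexpansive and $X_{j,\rho}\subseteq Y$,
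\begin{equation}\label{proj}
\dist(x,X_{j,\rho})\ge\max\{\|x-x'\|,\ \dist(x',X_{j,\rho})\} .
\end{equation}
As $\|x'-z\|\le\beta$, at least $5q/24$ pairs satisfy $\dist(x,X_{j,\rho})\ge\frac\mu2\|x-z\|$. The instances of \S\ref{conceal} therefore satisfy the Growth Assumption of \cite{RZ} with degree $1$, on a proportion of the constraints exceeding $\Gamma$. The growth constant is, of course, extremely small.

\item Two ingredients are borrowed. Splitting a secret into values of a polynomial comes from Reed--Solomon codes and secret sharing \cite{RS,Sh}. Hashing many quantities into few cells, so that the largest seldom collide, is the principle behind sketches for frequent items \cite{CCF}.
\end{enumerate}

A \emph{staircase} is a set of pairs which consists, in each stage $j$, of all blocks of levels less than some $b_j\in\{0,\ldots,A+1\}$. Its size is $\sum_j(2^{b_j}-1)q/D$. There are few enough staircases for one map $h$ to serve them all.

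\begin{prop}\label{prop.b}
There is a map $h$ such that, in every staircase of size at most $3q$, fewer than $q/8$ members share a cell with another member.
\end{prop}

\noindent{\bf Proof:} Such a staircase is determined by the $D$ nonnegative integers $2^{b_j}-1$, whose sum is at most $3D$. There are thus at most $\binom{4D}{D}\le2^{4D}\le2^{q/16}$ of them.

Assign cells independently and uniformly, and expose the members of a fixed staircase in turn. Each lands in a cell occupied by an earlier member with conditional probability at most $3/1024$. The probability that this happens at least $q/16$ times is at most
\[ \binom{3q}{q/16}\Big(\frac3{1024}\Big)^{q/16}\le\Big(\frac{144e}{1024}\Big)^{q/16}<2^{-q/16} . \]
Hence for some $h$ it happens fewer than $q/16$ times in every staircase of size at most $3q$. Each occurrence adds at most two to the number of members sharing a cell. \hfill$\Box$

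\medskip
\noindent{\bf Proof of Theorem \ref{thm.b}:} Take $h$ from the proposition. Call a pair \emph{satisfied} if $\dist(x,X_{j,\rho})\le\mu\beta$. A satisfied pair has a \emph{witness}: a distribution $\pi'$, supported on keys which the pair does not reject, with $\|\Phi(\pi')-x\|\le\mu\beta$.

Different pairs may have very different witnesses, so we first bring them under one distribution. Choose a witness for each satisfied pair, and let $\bar\pi$ be the uniform average of these witnesses and $\pi$. For every chosen witness $\pi'$,
\begin{equation}\label{dom}
\pi'\le W\bar\pi\quad\textrm{and}\quad\|\Phi(\pi')-\Phi(\bar\pi)\|\le2\mu\beta .
\end{equation}
Let $\delta_j=\bar\pi\{s_j\ne s_j^*\}$. Since also $\pi\le W\bar\pi$, we have $\sum_j\delta_j\ge\beta/W$, and thus $\max_j\delta_j\ge\beta/W^2$.

Define the \emph{magnitude} of a pair to be $\lambda_{j,\rho}\delta_j$, and let $\vartheta$ be the $q$-th largest magnitude, counted with multiplicity. The last level of stage $i$ has $q$ pairs, each of weight $B^{-i(A+1)}$. Hence $\vartheta\ge B^{-i(A+1)}\delta_i$ for every $i$. This has the two consequences
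\begin{equation}\label{small}
\mu\beta\le\vartheta/B,\qquad\textrm{and}\qquad\lambda_{j,\rho}\,\delta_i\le\vartheta/B\ \textrm{ whenever } i<j .
\end{equation}
In particular $\vartheta>0$.

The pairs of magnitude greater than $\vartheta$ form a staircase of size less than $q$. Those of magnitude greater than $\vartheta/B$ form a staircase $U$ with at most one further level in each stage. Adding a level doubles the size of a stage and adds $q/D$, so $|U|<3q$.

Call $(j,\rho)$ \emph{decisive} if
\begin{enumerate}
\item[(i)] its magnitude is at least $\vartheta$,
\item[(ii)] $\bar\pi\{c_\rho(s_j)\ne c_\rho(s_j^*)\}\ge\delta_j/4$, and
\item[(iii)] every other pair in its cell has magnitude at most $\vartheta/B$.
\end{enumerate}
At least $q$ pairs satisfy (i). They lie in $U$, and they make up whole levels of stages having $\delta_j>0$. On such a level the probability in (ii) never exceeds $\delta_j$, and by (S1) its average is at least $\delta_j/2$. So at least a third of the pairs on the level satisfy (ii). By the proposition, fewer than $q/8$ members of $U$ fail (iii). There are therefore at least $q/3-q/8=5q/24$ decisive pairs.

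It remains to show that a decisive pair $(j,\rho)$ is not satisfied. Suppose it is, with chosen witness $\pi'$. Let $b=h(j,\rho)$ and $c^*=c_\rho(s_j^*)$, and consider the $\sqrt5$-Lipschitz affine function
\[ \ell(y)=\langle e''_b-2c^*e'_b,\ y-z\rangle . \]
For each key $\sigma$,
\begin{equation}\label{expand}
\ell(\Phi(\sigma))=\lambda_{j,\rho}\,(c_\rho(s_j)-c^*)^2+\sum_{(i,\tau)}\lambda_{i,\tau}\Big[(c_\tau(s_i)-c^*)^2-(c_\tau(s_i^*)-c^*)^2\Big],
\end{equation}
the sum being over the other pairs in cell $b$. Each bracket lies in $[-1,1]$ and vanishes when $s_i=s_i^*$.

Average (\ref{expand}) under $\bar\pi$. Distinct shares are encoded at least $1/Q$ apart, so (i)--(iii) give
\[ \ell(\Phi(\bar\pi))\ge\frac{\vartheta}{4Q^2}-\frac{W\vartheta}B . \]
Now average under $\pi'$. For a key which is not rejected, the first term of (\ref{expand}) vanishes unless $s_i\ne s_i^*$ for some $i<j$. Thus (\ref{dom}), (\ref{small}) and (iii) give
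\[ \ell(\Phi(\pi'))\le W\lambda_{j,\rho}\sum_{i<j}\delta_i+W\sum_{(i,\tau)}\lambda_{i,\tau}\delta_i\le\frac{2W^2\vartheta}B . \]
But by (\ref{dom}) and (\ref{small}), the two values of $\ell$ differ by at most $2\sqrt5\,\mu\beta\le5\vartheta/B$. Consequently
\[ \frac1{4Q^2}\le\frac{2W^2+W+5}B<\frac{4W^2}B=\frac1{4Q^2}, \]
a contradiction. \hfill$\Box$

\section{{\bf Concealment}}\label{conceal}

In the instances of this section, $f_\omega(x)=\dist(x,X_\omega)$ for a polytope $X_\omega$, and the selected subgradient is zero on $X_\omega$. The projection of $x$ onto $X_\omega$ then determines both the value and the subgradient. We let an evaluation return this projection.

\begin{thm}\label{thm.c}
There is an absolute constant $c>0$ such that the following hold for all $n\ge2^{19}$, even when the constraints are distances to polytopes and evaluations return exact projections.
\begin{enumerate}
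\item[(a)] If $\Gamma\le1/n$ and $\log(1/\epsilon)\ge n^{\log n}$, then
\[ \cN(n,\epsilon,\Gamma)\ge c\,n^2/\Gamma . \]
\item[(b)] Let $D$ be an integer with $2\le D\le n/2^{18}$. If $\Gamma\le1/(20D)$ and $\log(1/\epsilon)\ge12D^2\log D\log n$, then
\[ \cN(n,\epsilon,\Gamma)\ge\frac{c\,nD}{\Gamma\log D} . \]
\item[(c)] Let $m\ge n^2$ and $\log(1/\epsilon)\ge n^{\log n}$. Suppose an algorithm has access by index to a list of $m$ polytopes having a common point in the unit ball. Suppose that for every such list, with probability at least $3/4$, it returns a point within distance $\epsilon$ of all but at most $n/2^{15}$ entries. Then it makes at least $c\,nm$ evaluations in the worst case.
\end{enumerate}
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item By (a) and (\ref{upper}), $\cN(n,\epsilon,\Gamma)$ is of exact order $n^2/\Gamma$ whenever $n\ge2^{19}$, $\log(1/\epsilon)\ge n^{\log n}$ and $\Gamma\le1/(n^3\log^2(1/\epsilon))$. In this range, the factor $1/\epsilon^2$ in \cite[Theorem 2.1]{RZ} can be replaced by $n^2$ through a change of algorithm, and by nothing of smaller order. Likewise, under the hypotheses of (c) and for $m\ge n^4\log^2(1/\epsilon)$, permission to ignore $n/2^{15}$ constraints saves at most a constant factor over Theorem \ref{thm.a}.

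\item Taking $D=\lfloor n/2^{18}\rfloor$ in (b) gives a lower bound of order $n^2/(\Gamma\log n)$ as soon as $\Gamma\le1/n$ and $\log(1/\epsilon)\ge n^2\log^2n$. At lower accuracies, (b) shows that the factor multiplying $n/\Gamma$ grows at least like $\sqrt{\log(1/\epsilon)}$, up to powers of $\log n$. Cutting planes give the factor $\log(1/\epsilon)$. We have not closed this gap, and we have made no attempt to optimize constants.

\item The best earlier lower bounds of which we know are of order $n/\Gamma$, from the standard argument for sample complexity \cite{EHKV}, and of order $n\log(1/\epsilon)$, from the case of a single constraint \cite{NY}. The second does not grow as $\Gamma\to0$. It therefore matters that the accuracy required in the theorem does not depend on $\Gamma$.

\item Hiding the links of a chain among many functions is the device by which Carmon, Jambulapati, Jin and Sidford \cite{CJJS} show that order $m\epsilon^{-2/3}$ evaluations are needed to minimize the maximum of $m$ functions. Woodworth and Srebro \cite{WS} give related bounds for sums. In those results the dimension is allowed to grow with $1/\epsilon$, and no function may be ignored.
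\end{enumerate}

The proof rests on the fact that one evaluation can test only a few guesses at the key. Let $\Pi_Y$ denote projection onto $Y$. For each $x\in\mathbb R^n$, use Carath\'eodory's theorem to fix a representation $\Pi_Y(x)=\Phi(\pi)$ in which $\pi$ is supported on at most $n+1$ keys. Denote this set of keys by $\supp(x)$. Neither $Y$ nor these choices depend on $\sigma^*$.

\begin{prop}\label{prop.c}
If no key in $\supp(x)$ has $s_J=s_J^*$, then for every pair $(j,\rho)$ with $j>J$, the projection of $x$ onto $X_{j,\rho}$ is $\Pi_Y(x)$.
\end{prop}

\noindent{\bf Proof:} The pair rejects no key in $\supp(x)$. Hence $\Pi_Y(x)\in X_{j,\rho}\subseteq Y$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm.c}:} Fix $D$, $t$ and $h$ as in \S\ref{growth}. Assume for now that $\epsilon\le\mu$ and $\Gamma\le1/(20D)$. Let $\Omega$ consist of the pairs and one further element $0$, with $X_0=Y$. Give each pair the probability
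\[ p=5\Gamma/q . \]
Since $pW=10\Gamma D\le\frac12$, the element $0$ has probability at least $\frac12$. Each key $\sigma^*$ now defines an instance through (\ref{polytopes}).

If $\sigma^*\notin\supp(x)$, then Theorem \ref{thm.b} with $\beta=1$, together with (\ref{proj}), shows that $x$ is farther than $\epsilon$ from the polytopes of at least $5q/24$ pairs. These pairs have total probability greater than $\Gamma$. A successful output $x$ must therefore have $\sigma^*\in\supp(x)$.

Let $\nu=(A+1)/t$, the number of levels using each variable, and put
\[ T=\lfloor1/(32p\nu)\rfloor . \]
Since $\nu\le D$, we have $1/(32p\nu)\ge qD/(8\nu)\ge16$. Choose $\sigma^*$ uniformly, independently of the samples. We shall prove the following.

\begin{quote}
{\bf Claim:} An algorithm making at most $DT/2$ evaluations returns a point $x$ with $\sigma^*\in\supp(x)$ with probability less than $1/4$.
\end{quote}

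By conditioning on its internal randomness, we may take the algorithm to be deterministic. Extend its definition arbitrarily, within the same budget, to sequences of replies which no instance produces.

\medskip
\noindent\emph{A simulation.} We run the algorithm against simulated replies, in phases $J=1,\ldots,D$, while keeping a record. An evaluation $(i,x)$ in phase $J$ is handled as follows.
\begin{itemize}
\item If $\omega_i=(j,\rho)$ with $j\le J$, the index $i$ is \emph{identified}. We record $\omega_i$ and $c_\rho(s_j^*)$, and reply with the projection onto $X_{j,\rho}$.
\item Otherwise we record only that this was not the case, and reply with $\Pi_Y(x)$.
\end{itemize}
Each variable has a \emph{load}, set to zero at the start of the phase. When an index is identified for the first time and its value is $(J,\rho)$ with $\rho$ of level $a$, the load of the variable of level $a$ rises by $1/r_a$. The phase is \emph{overloaded} if some load exceeds $1/4$. It ends upon being overloaded or after $T$ evaluations, whichever comes first, and $s_J^*$ is then recorded. The simulation stops if phase $D$ ends.

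The polytope $X_{j,\rho}$ is determined by $s_1^*,\ldots,s_{j-1}^*$ and $c_\rho(s_j^*)$. So the record determines all replies, and with them the next action of the algorithm. The event of obtaining a given record is an intersection of conditions, each on just one of the independent variables $s_1^*,\ldots,s_D^*,\omega_1,\omega_2,\ldots$. Conditional on the record at any time when phase $J$ is in progress, we therefore have two facts.
\begin{enumerate}
\item[(F1)] \emph{An unidentified $\omega_i$ equals any given pair of stage at least $J$ with probability at most $2p$.} Indeed its law is $P$ conditioned on a set containing $0$.
\item[(F2)] \emph{The secret $s_J^*$ is independent of the samples and is uniform on a set of at least $q^{q/4}$ secrets.} Indeed a block of level $a$ has $q/r_a$ elements and all loads are at most $1/4$, so (S2) applies.
\end{enumerate}

\medskip
\noindent\emph{Few phases are overloaded.} Condition on the record at the start of a phase. By (F1), an evaluation raises the load of any one variable by at most $2p\nu$ in conditional expectation. The conditional second moments of the increments, summed over the variables, are at most
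\[ \sum_{a=0}^A r_a\cdot\frac{2p}{r_a^2}\le\frac{4p}{r_0}\le\frac p{16} . \]
Write each load as the sum of its conditional expected increments plus a martingale, stopped when the phase or the run ends. The former is at most $2p\nu T\le1/16$. The final variances of the martingales sum to at most $pT/16\le1/512$. An overload requires one of the martingales to end above $3/16$. By Chebyshev's inequality, this has probability at most $(16/3)^2/512=1/18$.

If phase $D$ ends within $DT/2$ evaluations, at least $D/2$ phases are overloaded. By Markov's inequality, this has probability at most $1/9$.

\medskip
\noindent\emph{The simulation is faithful, and the key is not guessed.} By Proposition \ref{prop.c}, a simulated reply to $(i,x)$ in phase $J$ can differ from the true reply only if $\omega_i$ is a pair of stage greater than $J$ and some key in $\supp(x)$ has $s_J=s_J^*$. By (F1) and (F2), this has conditional probability at most
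\[ 2pW\,(n+1)\,q^{-q/4} . \]
The factor $p$ here offsets the length of the run, which is why the secrets need not grow as $\Gamma\to0$. Similarly, if the algorithm returns $x$ while some phase is in progress, then $\sigma^*\in\supp(x)$ with conditional probability at most $(n+1)q^{-q/4}$. By (\ref{sizes}) and $pT\le1/32$, all these events together have probability at most
\[ (DTpW+1)(n+1)\,q^{-q/4}\le DW(n+1)\,q^{-q/4}\le2q^{4-q/4}<1/9 . \]
Thus with probability greater than $7/9$, the true run coincides with the simulated one and returns $x$ with $\sigma^*\notin\supp(x)$. This proves the Claim. It follows that
\begin{equation}\label{master}
\cN(n,\epsilon,\Gamma)\ge\frac{DT}2\ge\frac{qD}{640\,\nu\,\Gamma}\ge\frac{nD}{2^{22}\,\nu\,\Gamma} .
\end{equation}

\medskip
\noindent\emph{Parts (a) and (b).} It remains to check the assumption $\epsilon\le\mu$. By (\ref{sizes}) we have $16W^2\le q^4\le Q^2$, so $B\le Q^4$. Also $D(A+1)+2\le3DA$. Hence
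\begin{equation}\label{bits}
\log(1/\mu)\le12\,D^2A\,(q/2)^{t-1}\log q .
\end{equation}

For (b), round $D$ down to a power of two, which preserves the hypotheses, and take $t=1$. Then (\ref{bits}) gives $\epsilon\le\mu$, and (\ref{master}) applies with $\nu=A+1\le2\log D$.

For (a), let $D$ be the largest power of two not exceeding $n/2^{18}$, so that $\Gamma\le1/n\le1/(20D)$. Take $t=A+1$, so that $\nu=1$. Since $D^2=4^A$ and $2q\le n/2^{10}$, the right side of (\ref{bits}) is
\[ 12A\,(2q)^A\log q\le n^{A+1}\le n^{\log n} . \]
Again $\epsilon\le\mu$, and (\ref{master}) gives the result because $D>n/2^{19}$.

\medskip
\noindent\emph{Part (c).} Take $D$ and $t$ as for (a). Let the list $\omega_1,\ldots,\omega_m$ contain each pair once, with all remaining entries equal to $0$, in a uniformly random order independent of $\sigma^*$. Since $W\le n^2/4$, at least $3m/4$ entries equal $0$. Put $p=1/m$, so that $T=\lfloor m/32\rfloor$. As $5q/24>n/2^{15}$, success again requires $\sigma^*\in\supp(x)$.

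The proof of the Claim used the law of the samples only through (F1) and (F2). The event of obtaining a given record is still the intersection of a condition on the order with conditions on the individual secrets, so (F2) holds.

To verify (F1), fix an unidentified index $i$ and a pair $\omega$ of stage at least $J$. Consider any order which is consistent with the record and has $\omega_i=\omega$. At least $3m/4-T\ge m/2$ of its zero entries have not been evaluated during the current phase. Exchanging entry $i$ with any one of them gives another order consistent with the record. The exchange can be recovered from the result, by locating $\omega$. Hence at most a fraction $2/m$ of the consistent orders have $\omega_i=\omega$, which is (F1).

The Claim thus holds for these lists too. More than $DT/2\ge Dm/128\ge nm/2^{26}$ evaluations are therefore needed. \hfill$\Box$

\end{document}
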